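# Shallow Graph Neural Networks Need Full Tensor Order to Approximate the Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keriven and Peyré (2019) proved that invariant and equivariant Graph Neural Networks (GNN) with one hidden layer are universal when the order $k$ of the hidden tensors is unrestricted. They tested these networks on two tasks, the diameter of a graph and the eccentricities of its nodes. We show that these very tasks require essentially the largest possible order. On weighted graphs with $n\ge 14$ nodes, order $n-1$ is sufficient, while order $n-2$ achieves no bounded approximation ratio, whatever the width and the non-linearity. This example uses exponentially large edge lengths. Our main technical result is that, with integer lengths at most $2n^2$, the ratio for the diameter is still at least $3/2-o(1)$ at order $n-15n/\sqrt{\log_2 n}$. On unweighted graphs, both tasks have additive error $\Omega_\varepsilon(n)$ at order $(1-\varepsilon)n$. Finally, for connectivity we determine the trade-off between order and accuracy: the best uniform error is $\Theta(1-k/n)$ for all $k\le n-5$.

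## 1 Introduction

A hidden tensor of order $k$ has $n^k$ entries on a graph with $n$ nodes. The order is therefore the first quantity one would like to reduce in a universality theorem for GNNs. The theorems of Keriven and Peyré (2019), on networks with a single hidden layer, leave it unbounded, and their conclusion asks what can be approximated when it is bounded.

Their experiments suggest a concrete form of this question. They regress the diameter (an invariant task) and the eccentricities (an equivariant task) of weighted graphs. The error soon stops improving with the width, but drops as $k$ goes from $1$ to $3$. There is reason to hope that a small order is enough here: all distances can be obtained by min-plus matrix squaring, which only involves triples of nodes. We prove that this hope fails for networks with one hidden layer, even if a crude approximation is acceptable.

**Outline and contribution.** Section 2 treats arbitrary edge lengths, Section 3 treats polynomially bounded and unit lengths, and Section 4 treats connectivity. The results are summarized below. The lower bounds hold for any width, any weights and any non-linearity.

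| Target | Edge lengths | Order | Best possible accuracy |
|---|---|---|---|
| diameter, eccentricities | arbitrary | $k\le n-2$ | no bounded ratio (Thm. 1) |
| diameter | $1,\dots,2n^2$ | $k\le n-15n/\sqrt{\log_2 n}$ | ratio at least $3/2-o(1)$ (Thm. 2) |
| diameter, eccentricities | $1$ | $k\le(1-\varepsilon)n$ | additive error $\Theta_\varepsilon(n)$ (Thm. 3) |
| connectivity | $1$ | $k\le n-5$ | additive error $\Theta(1-k/n)$ (Thm. 5) |

### 1.1 Previous works

**Tensor order.** Maron et al. (2019) showed that universality for the alternating group requires order at least $(n-2)/2$. Ravanbakhsh (2020) proved that one hidden layer containing a regular orbit is universal, and deduced that order $n$ suffices for graphs. Pacini et al. (2025) describe the closure of shallow invariant networks by differential equations, and show that separating inputs does not imply universality. That *some* function is missed at order $n-2$ can be deduced from their description, or from the theory of ridge functions (Lin and Pinkus, 1993). This does not tell whether a given target can be approximated coarsely.

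**Distances and connectivity.** Deep networks of bounded order are governed by the Weisfeiler–Leman hierarchy (Geerts, 2020; Azizian and Lelarge, 2021). This gives no obstruction for distances once $k\ge3$. Loukas (2020) proved depth–width lower bounds for the diameter, but for message-passing networks.

The closest bounds come from graph reconstruction. Nýdl (1992) constructed non-isomorphic graphs with the same induced subgraphs on $(1-\varepsilon)n$ nodes, a statement about isomorphism rather than about a given parameter. For our targets, the best bound we know of follows from Spinoza and West (2019): a cycle, and a union of two cycles of half the length, have the same induced subgraphs on $k<\lfloor n/2\rfloor$ nodes. Our bounds go from $n/2$ to $n-o(n)$, and to $n-2$.

**Polynomial method.** Connectivity is the classical obstacle for perceptrons of bounded order (Minsky and Papert, 1969), and we use their idea of symmetrization. Several of our proofs exhibit two distributions that no neuron can tell apart, as in bounded indistinguishability (Bogdanov et al., 2016).

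### 1.2 Notations and definitions

**Graphs.** A graph on $[n]=\{1,\dots,n\}$ is a symmetric non-negative matrix $G$ with zero diagonal. A positive entry is the length of an edge, and a zero means that there is no edge. We write $G[U]$ for the submatrix on $U$, and $G\mathbf 1$ for the vector of weighted degrees. The eccentricity $[\mathrm{ecc}(G)]_v$ is the largest shortest-path distance from $v$, and $\mathrm{diam}(G)$ is the largest eccentricity. Let $\mathcal G_{n,W}$ be the finite set of connected graphs on $[n]$ with edge lengths in $\{1,\dots,W\}$.

**Permutations.** The symmetric group $\mathfrak S_n$ acts on tensors by $(\sigma\star G)_{\sigma(i_1),\dots,\sigma(i_j)}=G_{i_1,\dots,i_j}$.

**Networks.** A network of order $k$ is a function
$$
f(G)=\sum_{s=1}^S H_s\big[\rho(F_s[G]+B_s)\big]+b .
$$
Here $F_s:\mathbb R^{n^2}\to\mathbb R^{n^{k_s}}$ is linear and equivariant with $k_s\le k$, the biases are fixed by all permutations, and $\rho$ acts entrywise. The linear maps $H_s$ are either all invariant with values in $\mathbb R$, or all equivariant with values in $\mathbb R^n$. This is the model of Keriven and Peyré.

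In lower bounds $\rho$ is arbitrary. In upper bounds it is any continuous non-polynomial function. We fix $n$, so our lower bounds also apply to networks that must handle several sizes.

**Approximation ratio.** Let $R_{\rm diam}(n,k,W)$ be the infimum of the $R$ for which some invariant network of order $k$ satisfies
$$\mathrm{diam}\le f\le R\cdot\mathrm{diam}\quad\text{on }\mathcal G_{n,W}.$$
We define $R_{\rm ecc}(n,k,W)$ likewise, with equivariant networks and entrywise inequalities.

**What a neuron sees.** We use two elementary facts, proved in Appendix A.1.

**Lemma 1.** *Each output coordinate of a network of order $k$ is a finite sum of functions $\psi(\Lambda(G))$, called neurons, with $\Lambda$ linear. Each neuron has a support $U\subset[n]$, with $|U|\le k$, such that:*

1. *$\Lambda(\tau\star G)=\Lambda(G)$ whenever $\tau$ fixes $U$ pointwise;*
2. *$\Lambda(G)$ is determined by $G[U]$ and $G\mathbf 1$.*

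**Lemma 2.** *Let $1\le j\le k$ and let $\phi$ be any real function. On any finite set of graphs on $[n]$, the sum*
$$
\sum_{\mathbf i}\phi\big(G[\mathbf i],(G\mathbf 1)_{\mathbf i}\big)
$$
*over all $j$-tuples $\mathbf i$ of distinct nodes equals an invariant network of order $k$. The vector whose entry $v$ is the same sum restricted to $i_1=v$ equals an equivariant network of order $k$.*

## 2 The case of arbitrary lengths

When lengths are unrestricted, there is no intermediate regime between exact computation and complete failure.

**Theorem 1.** *Let $n\ge14$ and $W\ge1$, and let $R$ denote either $R_{\rm diam}$ or $R_{\rm ecc}$. Then*
$$
R(n,n-1,W)=1\qquad\text{and}\qquad R(n,n-2,W)\ge \frac{W}{n\cdot n!}.
$$
*In particular, $\sup_W R(n,k,W)$ is finite if and only if $k\ge n-1$.*

**Comparison with (Ravanbakhsh, 2020).** The equality is an instance of his regular-orbit argument, since $\mathfrak S_n$ acts regularly on $(n-1)$-tuples of distinct nodes. The new part is the lower bound. It uses only complete graphs with at most three distinct lengths.

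### 2.1 Proof of Theorem 1

**Upper bound.** A submatrix on $n-1$ nodes, together with the degrees of these nodes, determines the missing row. Apply Lemma 2 with $j=n-1$, taking $\phi=\mathrm{diam}(G)/n!$ or $\phi=[\mathrm{ecc}(G)]_{i_1}/(n-1)!$.

**Lower bound.** We split a cut into two pieces that fit together in only one way. The following lemma is proved in Appendix A.2.

**Lemma 3.** *For $n\ge14$ there are unweighted graphs $X,Y$ on $[n]$ such that the complement of $X\cup(\sigma\star Y)$ is disconnected if and only if $\sigma=\mathrm{id}$.*

Let $h=\lfloor (W-1)/2\rfloor$ and
$$
G_\sigma=\mathbf 1\mathbf 1^\top-\mathrm{Id}+h\,(X+\sigma\star Y)\in\mathcal G_{n,W}.
$$
For $\sigma\ne\mathrm{id}$, the edges of length $1$ connect all nodes, so every eccentricity is at most $n-1$. In $G_{\rm id}$, all edges across some cut have length at least $h+1\ge W/2$, so every eccentricity is at least $W/2$.

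Let $g$ be an output coordinate of a network of order $n-2$. The support of any neuron omits two nodes. Let $\tau$ be their transposition. By linearity and Lemma 1(1), the neuron takes the same value on $G_\sigma$ and $G_{\tau\sigma}$. Therefore
$$
\sum_{\sigma\in\mathfrak S_n}\mathrm{sgn}(\sigma)\,g(G_\sigma)=0.
$$
If the network achieves ratio $R$, all the values $g(G_\sigma)$ are positive, and
$$
\frac W2\le g(G_{\rm id})\le\sum_{\sigma\text{ odd}}g(G_\sigma)\le\frac{n!}{2}\,R\,(n-1).\qquad\square
$$

## 3 The case of bounded lengths

The previous proof weighs one graph against $n!/2$ others, so it says nothing unless $W$ is enormous. We now show that an obstruction remains when lengths have only $O(\log n)$ bits.

**Theorem 2.** *As $n\to\infty$, uniformly over $k\le n-15n/\sqrt{\log_2 n}$,*
$$
R_{\rm diam}(n,k,2n^2)\ge\tfrac32-o(1).
$$

For unweighted graphs we obtain an additive bound, for both tasks.

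**Theorem 3.** *Let $t\ge3$ be an integer, $n\ge(t+6)!$ and $k\le(1-2/t)n$. There is a probability distribution on $\mathcal G_{n,1}$ under which every invariant network $f$ of order $k$ satisfies*
$$
\mathbb E\,|f(G)-\mathrm{diam}(G)|\ge\frac12\Big\lfloor\frac n{(t+6)!}\Big\rfloor .
$$
*The same holds for equivariant networks and the eccentricity of one fixed node.*

For fixed $\varepsilon>0$, the uniform error at order $(1-\varepsilon)n$ is thus $\Theta_\varepsilon(n)$, as it is for a constant predictor. Taking the largest $t$ with $(t+6)!\le n^\delta/4$ shows that the error is still at least $n^{1-\delta}$ at order $n-C_\delta\, n\log\log n/\log n$, for fixed $0<\delta<1$ and large $n$.

### 3.1 Sketch of proof: hiding a permutation in long wires

We use almost all the nodes to hide a permutation of a small set $[t]$. The remaining $o(n)$ nodes make the diameter depend on this permutation. Since $t$ is small, this second part may have size exponential in $t$.

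**Wires.** Take disjoint copies $V_0,\dots,V_\ell$ of $[t]$, with $\ell\ge2$, and a further set $Z$ of nodes. Write $a_i$ and $b_i$ for the copies of $i$ in $V_0$ and $V_\ell$. A *frame* is a fixed graph on $V_0\cup V_\ell\cup Z$.

For $\pi=(\pi_1,\dots,\pi_\ell)\in\mathfrak S_t^\ell$, let $G_\pi$ consist of the frame and, for all $i$ and $j$, an edge of length $1$ from $i\in V_{j-1}$ to $\pi_j(i)\in V_j$. These edges form $t$ disjoint paths, the *wires*. They join $a_i$ to $b_{\sigma(i)}$, where $\sigma=\pi_\ell\cdots\pi_1$. Up to an isomorphism fixing the frame pointwise, $G_\pi$ depends only on $\sigma$, and we denote it by $G(\sigma)$.

Let $\mathcal V_r$ be the linear span of the functions on $\mathfrak S_t$ that depend only on the restriction $\sigma|_I$ to some set $I$ of size $t-r$.

**Lemma 4.** *Assume $k<(t-r+1)\ell$. Let $g$ be an invariant network of order $k$, or the output at a node of $Z$ of an equivariant one. Then $\sigma\mapsto g(G(\sigma))$ belongs to $\mathcal V_r$.*

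The proof is in Appendix A.3. The space $\mathcal V_2$ is orthogonal to the sign, and Theorem 3 follows by building a frame whose diameter reveals $\mathrm{sgn}(\sigma)$ (Appendix A.5).

**A hard disjunction.** The frame that detects the sign creates only a small relative gap. A constant gap is available for simpler events, namely disjunctions of conditions of the form $\sigma(I)=J$. Each such condition can be checked on at most half of the wires. The heart of Theorem 2 is that a disjunction of them can nevertheless require almost all the wires.

**Theorem 4.** *Let $t$ be large, $L=\lceil\sqrt t\rceil$ and $r=\lceil10\sqrt t\rceil$. There are non-empty sets $J_1,\dots,J_L\subset[t]$, and families $\mathcal F_p$ of subsets of $[t]$ of size $|J_p|$, with the following property. The set*
$$
\mathcal A=\{\sigma\in\mathfrak S_t:\ \sigma(I)=J_p\text{ for some }p\in[L],\ I\in\mathcal F_p\}
$$
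*and its complement are non-empty, and every $g\in\mathcal V_r$ satisfies*
$$
\min_{\mathcal A}g-\max_{\mathfrak S_t\setminus\mathcal A}g\le\delta_t\|g\|_\infty,\qquad\text{where }\delta_t=O\big((\log t)^3/\sqrt t\big).
$$

The event $\mathcal A$ is the OR of $L$ bits, one for each $p$. We choose the families at random. A dimension count then shows that every parity of at least $2\log_2t$ of these bits is almost orthogonal to $\mathcal V_r$. A bounded element of $\mathcal V_r$ therefore behaves like a polynomial of logarithmic degree in the bits, whereas approximating OR requires degree of order $\sqrt L$ (Nisan and Szegedy, 1994). The use of many overlapping certificates is in the spirit of Belovs and Rosmanis (2014). The full proof is in Appendix B.

**End of the proof.** In Appendix A.4 we turn $\mathcal A$ into a gap in the diameter. For this we adapt the set-disjointness gadget for diameter $2$ versus $3$ (Frischknecht et al., 2012; Roditty and Vassilevska Williams, 2013).

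## 4 The case of connectivity

Let $\mathrm{conn}(G)\in\{0,1\}$ indicate whether $G$ is connected. Let $E(n,k)$ be the infimum, over invariant networks of order $k$, of the largest error $|f-\mathrm{conn}|$ on unweighted graphs with $n$ nodes. Unlike the diameter, connectivity becomes easy as soon as $k/n\to1$.

**Theorem 5.** *Let $1\le k\le n-5$ and $d=n-1-k$. Then*
$$
\frac1{\lceil n/d\rceil}\le E(n,k)\le\frac e2\cdot\frac dn .
$$

The two bounds differ by a factor tending to $e/2\approx1.36$ when $d=o(n)$. For $k<\lfloor n/2\rfloor$, the lower bound is $1/2$, the error of a constant.

**Comparison with (Spinoza and West, 2019).** Their pair of graphs gives the range $k<\lfloor n/2\rfloor$. No pair of indistinguishable graphs can give more. Indeed, by Lemma 2, a network of order $\lfloor n/2\rfloor$ counts the components with at most $n/2$ nodes, and this count vanishes exactly on connected graphs.

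### 4.1 Sketch of proof of Theorem 5

For the lower bound, we apply the column antisymmetrizer of a Young tableau to a union of cycles. For the upper bound, we attach to each component a rational function that has modulus one on the unit circle and vanishes at a point $\lambda$. A contour integral of the product has two residues. The residue at $\lambda$ detects connectivity, and the residue at $0$ is a network of order $k$. Their sum is small. Details are in Appendix A.6.

## 5 Conclusion

The universality theorems of Keriven and Peyré hold with order $n-1$ for fixed $n$. We have shown that no smaller order works for the two functions on which they were illustrated, even up to a bounded ratio. Bounding the lengths polynomially saves at most $o(n)$ in the order, if a fixed ratio below $3/2$ is wanted for the diameter.

These are worst-case statements, and they use the linearity of the output layer. They do not cover a non-linear readout, nor the particular random graphs of the original experiments. We do not know whether $3/2$ is the right constant in Theorem 2, or whether that theorem extends to order $n-n^{1-c}$.

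## A Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** An output coordinate is a constant plus a linear combination of entries of the hidden tensors. The constant is a neuron with $\Lambda=0$ and $U=\emptyset$. For the entry $\mathbf i$ of channel $s$, take $\Lambda(G)=F_s[G]_{\mathbf i}$, and let $U$ be the set of nodes occurring in $\mathbf i$. Equivariance of $F_s$ gives (1).

The coefficients of $\Lambda$ are therefore constant on the orbits in $[n]^2$ of the pointwise stabilizer of $U$. On symmetric matrices with zero diagonal, $\Lambda(G)$ is thus a linear combination of:

- the entries of $G[U]$;
- the sums $\sum_{v\notin U}G_{uv}$ for $u\in U$;
- the sum $\sum_{u,v\notin U}G_{uv}$.

All of these are determined by $G[U]$ and $G\mathbf 1$. $\square$

**Lemma 2.** The argument $z$ of $\phi$ takes finitely many values. Linear combinations of functions $\rho(\langle\theta,z\rangle+\beta)$ approximate $\phi$ arbitrarily well on these values (Pinkus, 1999). For each $\theta$, the map
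$$G\mapsto\big(\langle\theta,(G[\mathbf i],(G\mathbf 1)_{\mathbf i})\rangle\big)_{\mathbf i\in[n]^j}$$
is linear and equivariant. The two summations in the statement are linear, and respectively invariant and equivariant. So both functions are limits of networks of order $k$. The restrictions of these networks to a finite set form a finite-dimensional vector space, which is closed. $\square$

### A.2 Proof of Lemma 3

Let $X$ be the tree made of three paths, with $1$, $2$ and $n-4$ edges, glued at one end. It has no non-trivial automorphism. The sides of its bipartition have sizes $\lfloor n/2\rfloor$ and $M=\lceil n/2\rceil$. Let $K$ be the complete bipartite graph with these sides, and let $Y=K\setminus X$. The complement of $X\cup Y=K$ is disconnected.

Conversely, suppose that the complement of $X\cup(\sigma\star Y)$ is disconnected. Then this union contains a spanning complete bipartite graph $K'$, with sides of sizes $1\le a\le n-a$.

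Degrees in $X$ are at most $2$, except for one node of degree $3$. Degrees in $Y$ are at most $M-2$, except at the three leaves of $X$, where they are at most $M-1$. Hence all degrees in the union are at most $M+2$, and at most four of them exceed $M$. If $n-a>M$, it follows that $a\le4$ and $n-4\le n-a\le M+2$. This is impossible for $n\ge14$.

So $n-a=M$, and $K'$ has $|X|+|Y|$ edges. It is therefore the disjoint union of $X$ and $\sigma\star Y$. The spanning tree $X$ determines the bipartition, so $K'=K$ and $\sigma\star Y=Y$.

Each side of $K$ has at least $7$ nodes, and any two nodes have at most $5$ neighbors in $X$ altogether. Two nodes on the same side thus have a common neighbor in $Y$, so $Y$ is connected. Consequently $\sigma\star K=K$. Then $\sigma\star X=X$, and $\sigma=\mathrm{id}$. $\square$

### A.3 Proof of Lemma 4

By invariance or equivariance, $g(G(\sigma))$ is the average of $g(G_\pi)$ over all $\pi$ with product $\sigma$. It suffices to show that the average of each neuron lies in $\mathcal V_r$.

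Let $U$ be the support of the neuron. Since $|U|<(t-r+1)\ell$, there is $j\in[\ell]$ such that $I=U\cap V_{j-1}$ has at most $t-r$ elements. To sample a uniform $\pi$ with product $\sigma$, draw the $\pi_i$ with $i\ne j$ independently and uniformly, and set
$$
\pi_j=\alpha\sigma\beta,\qquad\alpha=(\pi_\ell\cdots\pi_{j+1})^{-1},\qquad\beta=(\pi_{j-1}\cdots\pi_1)^{-1}.
$$
Fix the $\pi_i$ with $i\neq j$. The degrees of $G_\pi$ do not depend on $\pi$, and $G_\pi[U]$ depends on $\pi_j$ only through $\pi_j|_I$. By Lemma 1(2), the value of the neuron depends only on $\sigma|_{\beta(I)}$, so it lies in $\mathcal V_r$. So does its average over the $\pi_i$. $\square$

### A.4 Proof of Theorem 2

**Parameters.** Apply Theorem 4 with $t=\lfloor\frac12\log_2n\rfloor$. Put in $Z$ a node $y_p$ for each $p\in[L]$, and a node $x_{p,I}$ for each $p\in[L]$ and $I\in\mathcal F_p$. This makes at most $L(2^t+1)=O(\sqrt{n\log n})$ nodes. Choose $\ell$ as large as possible with at most $n$ nodes in total, and add the fewer than $t$ remaining nodes to $Z$. Then
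$$
(t-r+1)\ell\ \ge\ t\ell-\frac{rn}t\ =\ n-\big(10\sqrt2+o(1)\big)\frac n{\sqrt{\log_2n}}\ >\ k
$$
for large $n$, so Lemma 4 applies.

**The frame.** Let $h=n^2$, and call the pairs $\{x_{p,I},y_p\}$ *special*.

- Join $x_{p,I}$ to $a_i$ by an edge of length $h$ for each $i\in I$.
- Join $y_p$ to $b_i$ by an edge of length $h$ for each $i\notin J_p$.
- Leave the special pairs non-adjacent.
- Join every other pair of frame nodes by an edge of length $2h$.

**Distances.** Every wire node is within distance $\ell$ of some $a_i$, and $a_i$ is adjacent to all other frame nodes. Hence every non-special pair is at distance at most $2h+2\ell\le2h+n$.

Consider a special pair $\{x_{p,I},y_p\}$. Its distance is at most $3h$, through any $a_i$ with $i\in I$. A path of length less than $3h$ must begin and end with edges of length $h$, and use only wire edges in between. Such a path exists exactly when $\sigma(i)\notin J_p$ for some $i\in I$, and its length is then $2h+\ell$. Since $|I|=|J_p|$, this condition means $\sigma(I)\ne J_p$. We conclude that
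$$
\mathrm{diam}(G(\sigma))=3h\ \text{ if }\sigma\in\mathcal A,\qquad \mathrm{diam}(G(\sigma))\le2h+n\ \text{ otherwise}.
$$

**Conclusion.** Suppose that $f$ achieves ratio $R$. Then $g(\sigma)=f(G(\sigma))$ lies in $\mathcal V_r$, and $\|g\|_\infty\le3hR$. Theorem 4 gives $3h-R(2h+n)\le3hR\,\delta_t$, that is,
$$
R\ge\frac3{2+1/n+3\delta_t}=\frac32-o(1).\qquad\square
$$

### A.5 Proof of Theorem 3

**The frame.** Let $h=\lfloor n/(t+6)!\rfloor\ge1$. The frame consists of the following paths, made of unit edges and new internal nodes:

- from a node $o$ to each $a_i$, a path of length $ih$;
- for each odd $\tau\in\mathfrak S_t$ and each $i$, a path of length $(2t-i)h$ from a node $y_\tau$ to $b_{\tau(i)}$;
- a pendant path of length $2th$ attached to each $y_\tau$;
- a pendant path, the *tail*, of length $q\ge6th$, from $o$ to a node $x$.

With $q=6th$ we have
$$|Z|\le\big(6t+t^2+t!\,(t^2+t)\big)h\le(t+3)!\,h.$$
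Take $\ell$ as large as possible, and use the fewer than $t$ remaining nodes to lengthen the tail. Then $n-t\ell\le(t+3)!\,h+2t<n/t$. Hence $(t-1)\ell>(1-1/t)^2n>k$, and Lemma 4 applies with $r=2$.

**Distances from $o$.** A path from $o$ to $b_{\sigma(i)}$ that does not traverse the $i$-th wire must traverse another wire and pass through some $y_\tau$. Its length is then at least $\ell+2th$. So $\mathrm{dist}(o,b_{\sigma(i)})=\ell+ih$, and
$$
\mathrm{dist}(o,y_\tau)=\ell+2th+h\min_i\big(i-\tau^{-1}\sigma(i)\big).
$$
The minimum is $0$ if $\sigma=\tau$, and at most $-1$ otherwise. All nodes outside the pendant paths are within $\ell+3th$ of $o$. Put $T=q+\ell+4th$. The eccentricity of $x$ is then $T$ if $\sigma$ is odd, and at most $T-h$ if $\sigma$ is even.

**The diameter.** Any two wires lie on a cycle of length at most $2\ell+6th$. Every node outside the tail is within $3th$ of a wire. Two such nodes are therefore at distance at most $\ell+9th\le T-h$. Distances involving a node of the tail are at most the eccentricity of $x$. So the diameter is also $T$ for odd $\sigma$, and at most $T-h$ for even $\sigma$.

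**Conclusion.** A function of $\sigma|_I$, with $|I|=t-2$, is unchanged when $\sigma$ is composed on the right with the transposition of the two other points. Thus $\mathbb E[\mathrm{sgn}(\sigma)g(\sigma)]=0$ for $g\in\mathcal V_2$ and uniform $\sigma$. Writing $D(\sigma)$ for either target, we get
$$
\mathbb E|g-D|\ge\mathbb E[\mathrm{sgn}(\sigma)(g-D)]\ge h/2.\qquad\square
$$

### A.6 Proof of Theorem 5

**Lower bound.** Let $m=\lceil n/d\rceil$. Since $d\ge4$ and $n\ge6$, we have $3m\le n\le dm$. Arrange the nodes in $m$ left-aligned rows whose lengths lie between $3$ and $d$. Let $\gamma$ shift every row cyclically to the right. Let $\tau$ be uniform among the permutations that preserve every column, and put $\pi=\gamma\tau$.

The permutation $\pi$ sends a node either to the next column or to the first, and the latter is impossible from columns $1$ and $2$. So every cycle of $\pi$ meets the first column and has length at least $3$. The edges $\{v,\pi(v)\}$ form a $2$-regular unweighted graph $G_\tau$.

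The first-return map of $\pi$ to the first column has the form $\theta\tau_1$. Here $\tau_1$ is the restriction of $\tau$ to this column, and $\theta$ depends only on the other columns. The first-return map is thus uniform in $\mathfrak S_m$, and $G_\tau$ is connected with probability $1/m$. When it is connected, $\pi$ is an $n$-cycle, which fixes the sign of $\tau$. Hence
$$
\big|\mathbb E[\mathrm{sgn}(\tau)\,\mathrm{conn}(G_\tau)]\big|=1/m .
$$

The support $U$ of a neuron omits at least $d+1$ nodes, so it omits two nodes $u,v$ of the same column. Replacing $\tau$ by $\tau\circ(u\,v)$ reverses its sign and changes $\pi$ only at $u$ and $v$. It preserves $G_\tau[U]$ and all degrees. By Lemma 1(2), $\mathbb E[\mathrm{sgn}(\tau)f(G_\tau)]=0$ for every network of order $k$. Therefore $\mathbb E|f-\mathrm{conn}|\ge1/m$.

**Upper bound.** Let $\lambda=e^{-1/d}$. For $j\ge1$, define
$$
v_j(z)=\frac{1-\lambda^{2j}}{1-(\lambda z)^j},\qquad w_j(z)=(\lambda/z)^j-v_j(z)=\frac{(\lambda/z)^j-1}{1-(\lambda z)^j}.
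$$
The function $v_j$ is holomorphic on the closed unit disc. On the unit circle $\lambda/z=\overline{\lambda z}$, so $|w_j|=1$ there. Moreover,
$$w_j(\lambda)=0,\qquad w_j'(\lambda)=-\frac{j}{\lambda(1-\lambda^{2j})}.$$
For a graph $G$, let
$$
\Phi_G(z)=\frac{z^d}{(z-\lambda)^2}\prod_{C}w_{|C|}(z),
$$
where $C$ ranges over the components of $G$. The only possible poles in the disc are $0$ and $\lambda$. If $G$ is disconnected, there is no pole at $\lambda$. Hence
$$
\mathrm{Res}_\lambda\Phi_G=-\kappa\,\mathrm{conn}(G),\qquad\kappa=\frac{n\lambda^{d-1}}{1-\lambda^{2n}}.
$$
Set $f(G)=\kappa^{-1}\mathrm{Res}_0\Phi_G$, which is real. The residue theorem gives
$$
|f(G)-\mathrm{conn}(G)|\le\frac1{2\pi\kappa}\int_0^{2\pi}\frac{\mathrm d\theta}{|e^{i\theta}-\lambda|^2}=\frac1{\kappa(1-\lambda^2)}\le\frac e{2n\sinh(1/d)}\le\frac{ed}{2n}.
$$

It remains to see that $f$ is a network of order $k$. Expanding the product gives
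$$
f(G)=\frac1\kappa\sum_U\mathrm{Res}_0\Big[\frac{z^d(\lambda/z)^{n-|U|}}{(z-\lambda)^2}\prod_{C\subset U}\big(-v_{|C|}(z)\big)\Big],
$$
where $U$ ranges over the unions of components. The bracket has no pole at $0$ unless $n-|U|>d$, that is, $|U|\le k$. Its residue depends only on $G[U]$. Finally, $U$ is a union of components exactly when its nodes have the same degrees in $G[U]$ as in $G$. The term $U=\emptyset$ is a constant, and Lemma 2 applies to each size $1\le|U|\le k$. $\square$

## B A hard disjunction on the symmetric group: proof of Theorem 4

Inner products and expectations without a subscript refer to the uniform measure on $\mathfrak S_t$. Let $j=\lceil2\log_2t\rceil$ and $q=\lfloor t/(2r)\rfloor$.

**Choice of the sets $J_p$.** For $A\subset[L]$, the *$A$-color* of $i\in[t]$ is the vector $(\mathbf 1[i\in J_p])_{p\in A}$. Draw the $J_p$ independently and uniformly among the subsets of $[t]$. The probability that $q+1$ points share an $A$-color, for some $A$ of size $j$, is at most
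$$
L^j\,t^{q+1}\,2^{-jq}\le L^j\,t^{1-q}=o(1),
$$
because $q\sim\sqrt t/20$. Using also Hoeffding's inequality, we can fix the $J_p$ so that:

- $t/4\le|J_p|\le3t/4$ for all $p$;
- whenever $|A|\ge j$, every $A$-color class has size at most $t/(2r)$.

Let $c_A(\sigma)$ be the word of length $t$ whose $i$-th letter is the $A$-color of $\sigma(i)$. Knowing this word amounts to knowing the sets $\sigma^{-1}(J_p)$ for $p\in A$. If the color classes have sizes $\mu_1,\mu_2,\dots$, the word is uniform on a set of size $N_A=t!/\prod_c\mu_c!$. For any $p\in A$, we have $N_A\ge\binom t{|J_p|}\ge2^{t/4}$.

**A dimension count.** Let $|A|\ge j$, and let $\mathcal U_A=\{\mathbb E[g\mid c_A]:g\in\mathcal V_r\}$. We claim that
$$
\dim\mathcal U_A\le4^{-r}N_A.\tag{1}
$$

Given $c_A$, the restriction $\sigma|_I$ is uniform among the injections with the prescribed colors. So if $g$ depends only on $\sigma|_I$, then $\mathbb E[g\mid c_A]$ depends only on the letters in positions $I$. For $|I|=t-r$, the number of possible subwords is
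$$\sum_m\frac{(t-r)!}{\prod_c(\mu_c-m_c)!},$$
where $m$ ranges over integer vectors with $0\le m_c\le\mu_c$ and $\sum_cm_c=r$. Summing over the $\binom tr$ sets $I$, we obtain
$$
\frac{\dim\mathcal U_A}{N_A}\le\frac1{r!}\sum_m\prod_c\mu_c^{m_c}\le\frac{(t/r)^r}{r!}\prod_c\frac1{1-\mu_cr/t}\le\Big(\frac{e^3t}{r^2}\Big)^r\le4^{-r}.
$$
The second inequality follows by expanding the geometric series. The third uses $r!\ge(r/e)^r$, $\sum_c\mu_c=t$, and $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$. This proves (1).

**Choice of the families $\mathcal F_p$.** Draw independent uniform signs $\epsilon_{p,I}$, for $p\in[L]$ and $|I|=|J_p|$. Set
$$
\mathcal F_p=\{I:\epsilon_{p,I}=-1\},\qquad\chi_p(\sigma)=\epsilon_{p,\sigma^{-1}(J_p)},\qquad\chi_A=\prod_{p\in A}\chi_p .
$$
The complement $\mathcal B$ of $\mathcal A$ is the set on which all $\chi_p$ equal $1$.

By independence, $\mathbb E_\epsilon[\chi_A(\sigma)\chi_A(\sigma')]=\mathbf 1[c_A(\sigma)=c_A(\sigma')]$. Hence every fixed function $\phi$ of $c_A$ satisfies
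$$
\mathbb E_\epsilon\langle\phi,\chi_A\rangle^2=\|\phi\|_2^2/N_A.\tag{2}
$$
Taking $\phi=1$ gives $\mathbb E_\epsilon|\mathbb E\chi_A|\le2^{-t/8}$ for $A\ne\emptyset$.

For $|A|\ge j$, let $\Pi_A$ be the orthogonal projection onto $\mathcal U_A$. It does not depend on $\epsilon$. Summing (2) over an orthonormal basis of $\mathcal U_A$ and using (1), we get $\mathbb E_\epsilon\|\Pi_A\chi_A\|_2\le2^{-r}$. For large $t$ we have $2^L(2^{-t/8}+2^{-r})\le1/L$. We can therefore fix the signs so that
$$
\sum_{A\ne\emptyset}|\mathbb E\chi_A|+\sum_{|A|\ge j}\|\Pi_A\chi_A\|_2\le\frac1L.\tag{3}
$$

**Reduction to one variable.** Let $g\in\mathcal V_r$. By scaling, assume $\|g\|_\infty=1$. For $x\in[-1,1]$, define
$$
K_x=\prod_{p=1}^L(1+x\chi_p)\ge0,\qquad P(x)=\mathbb E[gK_x]=\sum_Ax^{|A|}\langle g,\chi_A\rangle .
$$
By (3), $|\mathbb EK_x-1|\le1/L$, so $|P(x)|\le1+1/L$. Since $\chi_A$ is a function of $c_A$, for $|A|\ge j$ we have
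$$
|\langle g,\chi_A\rangle|=\big|\langle\mathbb E[g\mid c_A],\Pi_A\chi_A\rangle\big|\le\|\Pi_A\chi_A\|_2 .
$$
Let $Q$ be the part of $P$ of degree less than $j$. By (3), $|P-Q|\le1/L$ on $[-1,1]$, and so $|Q|\le2$ there.

Markov's inequality states that $\|Q'\|_\infty\le(\deg Q)^2\|Q\|_\infty$ on $[-1,1]$. With $x_0=1-2\ln L/L$, it yields
$$
|P(1)-P(x_0)|\le\frac{4j^2\ln L+2}L.\tag{4}
$$

**End of the proof.** We have $K_1=2^L\mathbf 1_{\mathcal B}$, and therefore
$$
\mathbb E[K_{x_0}\mathbf 1_{\mathcal B}]=\Big(1-\frac{\ln L}L\Big)^L\,\mathbb EK_1\le\frac2L .
$$
As $\mathbb EK_1$ and $\mathbb EK_{x_0}$ are both at least $1-1/L$, neither $\mathcal B$ nor $\mathcal A$ is empty. Let $\alpha=\min_{\mathcal A}g$ and $\beta=\max_{\mathcal B}g$. Since $g\ge\alpha-2\cdot\mathbf 1_{\mathcal B}$ everywhere,
$$
P(x_0)\ge\alpha\,\mathbb EK_{x_0}-\frac4L\ge\alpha-\frac5L,\qquad P(1)\le\beta\,\mathbb EK_1\le\beta+\frac1L .
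$$
Combining these bounds with (4), we conclude that
$$
\alpha-\beta\le\frac{4j^2\ln L+8}L=O\Big(\frac{(\log t)^3}{\sqrt t}\Big).\qquad\square
$$
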